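\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}[1]{[#1]_+}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}

\title{The Median Takes One More Layer than the Maximum:\\ Optimal Depth for Linear-Width ReLU Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

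\begin{document}
\maketitle

\begin{abstract}
We determine the depth that a ReLU network of linear width needs in order to approximate the median of $d$ uniformly distributed inputs to error $\exp(-d^{\Omega(1)})$. Dutta, Safran and Valiant achieved this accuracy at depth $46$ and asked for the minimal depth. We show that it is $5$. We construct a network of depth $5$, and prove that every linear-width network of depth $4$ has at least inverse polynomial error, whatever its weights. For the maximum the minimal depth is $4$, so the median is strictly harder. We also find the accuracy available at constant depth and linear width: error $\exp(-\Omega(d^{1-\beta}))$ is attainable for every $\beta>0$, while no fixed depth attains $\exp(-d^{1-o(1)})$.
\end{abstract}

\section{Introduction}

Order statistics are natural targets on which to measure the benefit of depth in neural networks. They are piecewise linear and $1$-Lipschitz, yet shallow ReLU networks represent them inefficiently. Safran, Reichman and Valiant \cite{SRV} showed that the maximum of $d$ inputs can be approximated arbitrarily well in $L_2$ with linear width and depth $\Ocal(\log\log d)$. They also showed that depth $3$ requires quadratic width if the weights are at most exponential.

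Dutta, Safran and Valiant \cite{DSV} then found that constant depth is enough, even for the median, if a tiny additive error is tolerated. Their main theorem gives a network of depth $46$, width $\Ocal(d)$ and weights $\Ocal(d^2/\epsilon)$ whose mean squared error on $[0,1]^d$ is at most $\epsilon+\exp(-d^{\Omega(1)})$. They also showed that linear width is necessary. They left three questions open. What is the least depth at which their theorem holds? Is the median strictly harder than the maximum? Can the second error term, the \emph{error floor}, be removed?

This paper answers all three. The depth can be lowered to $5$ because a single count already locates the median among about $d^{1/4}$ candidates, and these can be ranked without first being moved into a short vector. It cannot be lowered to $4$ because one layer of linear width learns too little about the input to tell the next layer which pairs to compare.

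Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:upper} and~\ref{sec:lower} state and explain the upper and lower bounds, and Section~\ref{sec:summary} lists what remains open. Full proofs are in the appendices.

\subsection*{Our contributions}
\begin{itemize}
\item Depth $5$ and width $\Ocal(d)$ approximate the median, or any other rank, to error $\epsilon+\exp(-\Omega(d^{1/13}))$. The weights are $\Ocal(d^2/\epsilon^{2/5})$ (Theorem~\ref{thm:main}).
\item Depth $5$ is optimal. For $1\le K\le d^{1/7}$, depth $4$ and width $Kd$ give error at least $d^{-\Ocal(K^3)}$, with no assumption on the weights (Theorem~\ref{thm:lb4}).
\item For the maximum the optimal depth is $4$. This separates the two functions (Theorem~\ref{thm:depth4} and Corollary~\ref{cor:depth}).
\item A larger constant depth lowers the error floor to $\exp(-\Omega(d^{1-\beta}))$ for any $\beta>0$ (Theorem~\ref{thm:floorub}). At every fixed depth, a floor of this form is unavoidable (Theorem~\ref{thm:floorlb}).
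\end{itemize}

\subsection*{Additional related work}

\paragraph{Constructions.}
From \cite{DSV} we take the plan of zeroing out the entries outside a window, the use of hashing as a linear map, and the multiplication of a value by an indicator within one layer. Our estimate of the median is Bahadur's representation of sample quantiles \cite{Bah}. Isolating an element by a random subset is a classical device (see, e.g., \cite{VV}). Theorem~\ref{thm:floorub} also uses peeling, as in \cite{GM}, and Leighton's Columnsort \cite{Lei}.

\paragraph{Lower bounds and exact computation.}
The idea of attaching a graph to the first layer and removing that layer on a suitable set of coordinates comes from \cite{SRV}. Safran \cite{Saf} iterated it using Tur\'an's theorem, and proved that computing the maximum \emph{exactly} at depth $h$ requires width $\Omega(d^{1+1/(2^{h-2}-1)})$. L.~Valiant \cite{Val} had used Tur\'an's theorem similarly for parallel comparison algorithms. Our Theorem~\ref{thm:floorlb} is a quantitative $L_2$ version of Safran's argument. Its base case adapts the Chebyshev--Fourier analysis of ridge functions on the disc \cite{LoS,Osk}. Theorem~\ref{thm:lb4} needs a different argument, since it is false for the maximum. For exact representations with unrestricted width, which is a separate problem, see \cite{Rue}.

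\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notations.}
Write $[d]=\{1,\dots,d\}$. For $\bx\in\reals^d$, let $\Rcal_k(\bx)$ be its $k$th smallest entry, and let $\med=\Rcal_{\lceil d/2\rceil}$. The restrictions of $\bx$ to $S\subseteq[d]$ and to its complement are $\bx_S$ and $\bx_{-S}$. Norms without a subscript are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Neural networks.}
The model is that of \cite{DSV}. A network of depth $h$ is a composition of $h$ affine maps, with $\relu{z}=\max\{0,z\}$ applied coordinatewise between consecutive maps. It thus has $h-1$ hidden layers and no skip connections. Its width is the size of its largest hidden layer. Our bounds on weights include the biases. A value can be carried through a layer by at most two neurons.

\paragraph{Approximation error.}
For $\bx$ uniform on the unit hypercube, put
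\[
\err(\Ncal,f)=\E\big[(\Ncal(\bx)-f(\bx))^2\big].
\]
Throughout, $\epsilon\in(0,1]$.

\section{Neural network approximation for the median and the maximum}\label{sec:upper}

\subsection{Depth $4$ and width $\Ocal(d)$ maximum computation}

All our networks start from a short interval, the \emph{window}, which contains the target and at most $s$ entries in total. We will show that three hidden layers of width $\Ocal(d+\lambda s^3)$ then find the target with failure probability about $e^{-\lambda}$. Fixing the window in advance gives the following.

\begin{theorem}\label{thm:depth4}
For all $d$ and $\epsilon$ there is a ReLU network $\Ncal$ of depth $4$, width $\Ocal(d)$ and weights $\Ocal(d^6/\epsilon)$ with
\[
\err(\Ncal,\max)\le\epsilon+\exp(-\Omega(d^{1/4})).
\]
For any $k\in[d]$ and fixed $\gamma\in(0,1)$, the same depth and weight bound with width $\Ocal(d^{3/2+\gamma})$ give $\err(\Ncal,\Rcal_k)\le\epsilon+\exp(-\Omega(d^{2\gamma/5}))$.
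\end{theorem}

The proof is in Appendix~\ref{app:select}. For comparison, the shallow subquadratic construction in \cite{DSV} has depth $5$ and width roughly $d^{5/3}$.

\subsection{Depth $5$ and width $\Ocal(d)$ median computation}

A fixed window for the median has to hold more than $\sqrt d$ entries. One additional layer lets the window depend on the input, and this gives our main result.

\begin{theorem}\label{thm:main}
For all $d$, $k\in[d]$ and $\epsilon$ there is a ReLU network $\Ncal$ of depth $5$, width $\Ocal(d)$ and weights $\Ocal(d^2/\epsilon^{2/5})$ with
\[
\err(\Ncal,\Rcal_k)\le\epsilon+\exp(-\Omega(d^{1/13})).
\]
\end{theorem}

\subsubsection{Proof sketch of Theorem~\ref{thm:main}}

Each hidden layer performs one step. The details are in Appendices~\ref{app:window} and~\ref{app:select}.

\paragraph{Counting step.} Count the entries below $k/d$. If the count falls short of $k$ by $j$, then the target is within about $d^{-3/4}$ of $(k+j)/d$.

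\paragraph{Filtering step.} Zero out the entries outside a window around this estimate, and count those below the window. At most $s=\Ocal(d^{4/13})$ candidates remain, and we know the rank of the target among them.

\paragraph{Comparison step.} Fix in advance $\Ocal(d)$ pairs of random subsets of $[d]$, each of density $1/s$. Whenever both sets of a pair contain exactly one candidate, comparing the two subset sums compares two candidates.

\paragraph{Selection step.} For each $i$, average the outcomes of the pairs whose first set contains $i$. This linear operation estimates the rank of every candidate well enough to single out the target.

\subsection{Depth $\Ocal(1)$ and a smaller error floor}

\begin{theorem}\label{thm:floorub}
Fix $\beta\in(0,1)$. For all $d$, $k\in[d]$ and $\epsilon$ there is a ReLU network $\Ncal$ of depth $\Ocal(1)$, width $\Ocal(d)$ and weights $\mathrm{poly}(d)/\epsilon$ with
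\[
\err(\Ncal,\Rcal_k)\le\epsilon+\exp(-\Omega(d^{1-\beta})).
\]
The implied constants depend only on $\beta$.
\end{theorem}

The proof, in Appendix~\ref{app:floor}, uses a wide window and processes its contents by a method that works for every placement of the candidates.

\section{Lower bounds for approximating the median}\label{sec:lower}

The results of this section hold for arbitrary real weights, and are proved in Appendix~\ref{app:lower}. The first shows that increasing the weights cannot remove the error floor.

\begin{theorem}\label{thm:floorlb}
Let $h\ge3$, $k\in[d]$ and $d\le n\le(d/4)^{1+1/(2^{h-2}-1)}$. Every ReLU network $\Ncal$ of depth at most $h$ and width at most $n$ satisfies
\[
\err(\Ncal,\Rcal_k)\ge\exp\big(-Ch\,n^{1-2^{3-h}}\log n\big).
\]
\end{theorem}

Thus the exponent $1-\beta$ in Theorem~\ref{thm:floorub} cannot be replaced by $1-o(1)$. For $h=3$ the bound is inverse polynomial up to width $d^2/16$. For $h=4$ it permits exponentially small error, as it must by Theorem~\ref{thm:depth4}. The next theorem is specific to the median.

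\begin{theorem}\label{thm:lb4}
For all sufficiently large $d$ and all $1\le K\le d^{1/7}$, every ReLU network $\Ncal$ of depth at most $4$ and width at most $Kd$ satisfies
\[
\err(\Ncal,\med)\ge d^{-CK^3}.
\]
\end{theorem}

One hidden layer cannot approximate the median of three numbers well. So when three entries nearly tie at the median, one of the first two layers of an accurate network must compare two of them. We tilt the input distribution so that the median moves to a random place while the mean stays fixed. We then condition on all entries except the $m\approx\sqrt{Kd}$ that lie near this place. Few first-layer hyperplanes come close to the center of the remaining cube, and they cut it into large convex cells. Within a cell, the first two layers compare only a small fraction of the $\binom m2$ pairs. An isoperimetric inequality then yields three entries, no two of them compared, that nearly tie at the median with inverse polynomial probability.

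Theorems~\ref{thm:depth4}, \ref{thm:main}, \ref{thm:floorlb} and~\ref{thm:lb4} together give the following.

\begin{corollary}\label{cor:depth}
The least depth at which ReLU networks of width $\Ocal(d)$ attain error $\exp(-d^{\Omega(1)})$ is $5$ for the median and $4$ for the maximum. The same holds for error $d^{-\omega(1)}$. At depth $4$, approximating the median to error $\exp(-d^{\Omega(1)})$ requires width $d^{1+\Omega(1)}$.
\end{corollary}

\section{Summary and future work}\label{sec:summary}

At linear width, superpolynomial accuracy starts at depth $4$ for the maximum and at depth $5$ for the median. Further layers bring the exponent of the error floor arbitrarily close to $1$.

Two quantitative gaps remain. The best error floor at depth $5$ lies between $\exp(-\Ocal(d^{3/4}\log d))$ and $\exp(-\Omega(d^{1/13}))$. At depth $4$, the width that the median needs is superlinear and at most roughly $d^{3/2}$. Also, our counting step uses knowledge of the input distribution, whereas \cite{DSV} remark that their construction extends to unknown i.i.d.\ distributions of bounded range and density. We do not determine the optimal depth in that setting.

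\appendix

\section{Locating and filtering the window}\label{app:window}

In the upper bounds we may assume that $d$ is large. For bounded $d$, the constant $1/2$ has error at most $1/4$, which the $\Omega(\cdot)$ terms absorb. Our basic component is the two-neuron gate
\[
G(v,z)=\relu{v+z}-\relu{z}.
\]
For $v\in[0,1]$ it is nondecreasing in $z$, equals $0$ for $z\le-1$, and equals $v$ for $z\ge0$.

\subsection{Counting step}

Let $1\le\lambda\le d$. Call $\bx\in[0,1]^d$ \emph{regular} if its entries are distinct and every interval $I\subseteq[0,1]$ satisfies
\begin{equation}\label{eq:regular}
\big|\,\#\{i:x_i\in I\}-d|I|\,\big|\le C_0\big(\sqrt{\lambda d|I|}+\lambda\big),
\end{equation}
where $C_0$ is a large absolute constant.

\begin{lemma}\label{lem:locate}
A uniform $\bx$ is regular with probability at least $1-2(d+1)^2e^{-\lambda}$. For regular $\bx$ and $p=k/d$:
\begin{enumerate}
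\item[(a)] $1-\max(\bx)\le C\lambda/d$;
\item[(b)] $|p-\Rcal_k(\bx)|\le C(\lambda/d)^{1/2}$;
\item[(c)] $\big|2p-\frac1d\sum_iG(1,d(p-x_i))-\Rcal_k(\bx)\big|\le C(\lambda/d)^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality, the count of a fixed interval deviates from $d|I|$ by more than $\sqrt{2\lambda d|I|}+\lambda$ with probability at most $2e^{-\lambda}$. Take a union bound over the intervals with endpoints in $\frac1d\mathbb Z$. Any other interval lies between two of these (the inner one possibly empty) whose lengths differ by at most $2/d$. This gives \eqref{eq:regular}.

Put $\mu=\Rcal_k(\bx)$. Parts (a) and (b) follow from \eqref{eq:regular} applied to $(\max(\bx),1]$ and to $[0,\mu]$. For (c), let $F=\#\{i:x_i\le p\}$. The sum in (c) differs from $F$ by at most the number of entries in $(p,p+1/d)$, which is $\Ocal(\lambda)$. Applying \eqref{eq:regular} to the interval between $p$ and $\mu$, and using (b), gives $k-F=d(\mu-p)+\Ocal(\lambda^{3/4}d^{1/4})$. Now divide by $d$.
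\end{proof}

\subsection{Filtering step}

Each part of Lemma~\ref{lem:locate} supplies an estimate $t(\bx)\in[-1,2]$ and a radius $\rho$ with $\lambda/d\le\rho\le C$, such that the target is within $\rho$ of $t(\bx)$ for regular $\bx$. In (a) and (b) the estimate is a constant. In (c) it costs one hidden layer of width $\Ocal(d)$, which also carries $\bx$.

Draw $\xi$ uniformly from $[0,\rho]$, and set
\[
\theta=t(\bx)-\rho-\xi,\qquad\theta'=\theta+4\rho,\qquad S=\{i:\theta\le x_i<\theta'\},\qquad\delta=\frac{\epsilon}{6d^4}.
\]
For regular $\bx$, the window $[\theta,\theta')$ contains the target, and $|S|\le s$ for a fixed integer $s\ge2$ with $s=\Ocal(d\rho)$.

Call $(\bx,\xi)$ \emph{good} if $\bx$ is regular and its entries are at distance at least $\delta$ from each other and from $0,\theta,\theta'$. The distance conditions fail with probability at most $d^2\delta+d\delta+4d\delta/\rho\le6d^2\delta$. Hence
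\begin{equation}\label{eq:good}
\Pr[(\bx,\xi)\text{ is not good}]\le\epsilon/d^2+2(d+1)^2e^{-\lambda}.
\end{equation}
One hidden layer of width $\Ocal(d)$, with weights $\Ocal(1/\delta)$, computes
\begin{align*}
b_i&=G\big(1,\tfrac{x_i-\theta}{\delta}\big)-G\big(1,\tfrac{x_i-\theta'}{\delta}\big),&
\sigma&=\sum_ib_i,\\
v_i&=G\big(x_i,\tfrac{x_i-\theta}{\delta}\big)-G\big(x_i,\tfrac{x_i-\theta'}{\delta}\big),&
\kappa&=k-d+\sum_iG\big(1,\tfrac{x_i-\theta}{\delta}\big).
\end{align*}
We always have $b_i,v_i\in[0,1]$. For a good pair, $b_i=\one{i\in S}$, $v_i=b_ix_i$ and $\sigma=|S|$, and $\kappa\in[\sigma]$ is the rank of the target in $\bx_S$. For $A\subseteq[d]$ we write $b(A)=\sum_{i\in A}b_i$ and $v(A)=\sum_{i\in A}v_i$.

\section{Depth $4$ and depth $5$ computation}\label{app:select}

\subsection{Comparison and selection steps}

\begin{proposition}\label{prop:select}
There is a random choice of two further hidden layers and an output neuron, independent of $(\bx,\xi)$, with the following properties. The width is $\Ocal(d+\lambda s^3)$. The weights are $\Ocal(s^2/\delta)$ in the first of these layers and $\Ocal(1)$ afterwards. The output lies in $[0,d]$ for all $\bx\in[0,1]^d$. For each good pair, it equals $\Rcal_k(\bx)$ with probability at least $1-2de^{-\lambda}$.
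\end{proposition}

\begin{proof}
\emph{One comparison.} For $A,B\subseteq[d]$ define
\begin{align*}
z&=v(A)-v(B)+(s+3)\big(b(A)-1+s(b(B)-1)\big),\\
Y(A,B)&=G\big(\tfrac\sigma s,\tfrac z\delta\big)-G\big(\tfrac{\sigma-\kappa}s,z-2\big)-G\big(\tfrac\kappa s,z+2\big).
\end{align*}
This takes six neurons. Fix a good pair. Since $-1\le b(A)-1\le s-1$ and $s\ge2$, the integer multiplying $s+3$ vanishes only when $b(A)=b(B)=1$. If it does not vanish, then $|z|\ge3$ and $Y=0$. If $A\cap S=\{i\}$ and $B\cap S=\{j\}$, then $z=x_i-x_j\in[-1,-\delta]\cup[0,1]$, and
\[
Y(A,B)=\big(\sigma\one{x_j\le x_i}-\kappa\big)/s.
\]

\emph{Averaging.} Let $A$ and $B$ be independent, each containing every index independently with probability $1/s$. Each meets $S$ in a given singleton with probability $q=\frac1s(1-\frac1s)^{\sigma-1}\ge\frac1{es}$. Fix $i\in S$, let $r_i$ be the rank of $x_i$ in $\bx_S$, and put $X=\frac s\sigma\one{i\in A}Y(A,B)$. Then $|X|\le\one{i\in A}$, so $\E X^2\le1/s$. Moreover,
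\[
\E X=q^2\sum_{j\in S}\Big(\one{x_j\le x_i}-\frac\kappa\sigma\Big)=q^2(r_i-\kappa),\qquad q^2\ge\frac1{8s^2}.
\]
Take $M=\lceil3072\lambda s^3\rceil$ independent pairs $(A_l,B_l)$, and let $\tau=1/(32s^2)$. By Bernstein's inequality, the average of the $M$ copies of $X$ is within $\tau$ of $\E X$ except with probability
\[
2\exp\Big(-\frac{M\tau^2}{2/s+4\tau/3}\Big)\le2\exp(-Ms\tau^2/3)\le2e^{-\lambda}.
\]
Multiplying this average by $32s^2\sigma$ gives
\[
Q_i=\frac{32s^3}{M}\sum_{l:\,i\in A_l}Y(A_l,B_l),
\]
which we define by this formula for all $i\in[d]$. So with probability at least $1-2de^{-\lambda}$, the index of the target has $|Q_i|\le\sigma$, and every other $i\in S$ has $|Q_i|\ge3\sigma$.

\emph{Selection.} The first of the two layers computes all $Y(A_l,B_l)$ and carries $\sigma$ and the $v_i$. Each $Q_i$ is a fixed linear function of this layer. The second layer and the output neuron compute
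\[
\sum_{i=1}^d\big(G(v_i,Q_i+\sigma)-G(v_i,Q_i-3\sigma)\big).
\]
As $\sigma\ge0$, the $i$th term always lies in $[0,v_i]$. For a good pair it therefore vanishes when $i\notin S$. Since then $\sigma\ge1$, the term equals $v_i$ when $|Q_i|\le\sigma$ and $0$ when $|Q_i|\ge3\sigma$. The bounds on width and weights can be read off the formulas.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:depth4} and~\ref{thm:main}}

The squared error never exceeds $d^2$. By \eqref{eq:good} and Proposition~\ref{prop:select}, its expectation over $\bx$, $\xi$ and the random sets is at most $\epsilon+10d^4e^{-\lambda}$. Hence some fixed choice of $\xi$ and of the sets gives a network with at most this error.

For Theorem~\ref{thm:depth4} the estimate is a constant, so there are three hidden layers. The weights are $\Ocal(s^2/\delta)=\Ocal(d^6/\epsilon)$. For the maximum, use Lemma~\ref{lem:locate}(a) with $\lambda=d^{1/4}$. Then $s=\Ocal(\lambda)$ and $\lambda s^3=\Ocal(d)$. For general $k$, use part (b) with $\lambda=d^{2\gamma/5}$. Then $s=\Ocal(\sqrt{\lambda d})$ and $\lambda s^3=\Ocal(d^{3/2+\gamma})$.

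For Theorem~\ref{thm:main}, use part (c) with $\lambda=d^{1/13}$. There are four hidden layers, $s=\Ocal(\lambda^{3/4}d^{1/4})=\Ocal(d^{4/13})$, and $\lambda s^3=\Ocal(d)$. The five affine maps have weight bounds $M_1,\dots,M_5\ge1$ of orders $d$, $1/\delta$, $s^2/\delta$, $1$ and $1$. Their product is $\Ocal(d^{10}/\epsilon^2)$, so their geometric mean is $\bar M=\Ocal(d^2/\epsilon^{2/5})$. Add a neuron of constant value $1$ to every hidden layer, and turn the biases of the following map into weights on that neuron. Then multiply the $j$th map by $\bar M/M_j$. The factors have product $1$, so by positive homogeneity the function is unchanged. All weights are now at most $\bar M$. \qed

\section{Proof of Theorem~\ref{thm:floorub}}\label{app:floor}

Apply the filtering step using Lemma~\ref{lem:locate}(b) with $\lambda=d^{1-\beta}$, so that $s=\Ocal(d^{1-\beta/2})$. We will compute the target for every good pair, and then clip the output $y$ to $\relu y-\relu{y-1}$. The theorem follows from \eqref{eq:good} by fixing $\xi$.

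\paragraph{Hash functions.}
Let $D=\lceil d^{\beta/4}\rceil$, and choose $D$ independent uniformly random maps $[d]\to[16s]$. Call their fibers \emph{buckets}. An element of $U\subseteq[d]$ is \emph{isolated} if it is the only element of $U$ in some bucket. We claim that, for some choice of the maps, every $U$ with $1\le|U|\le s$ has fewer than $3|U|\log_2(2d)/D$ non-isolated elements.

Fix $J\subseteq U$ and one map. Reveal the map on $U\setminus J$, and then on $J$ one element at a time. Suppose that no element of $J$ ends up alone. Then each element of $J$ that enters an empty bucket is joined by a later one, so at least half of $J$ enters occupied buckets. This has probability at most $2^{|J|}16^{-|J|/2}=2^{-|J|}$. If $|J|\ge3|U|\log_2(2d)/D$, it happens for all $D$ maps with probability at most $(2d)^{-3|U|}$. There are at most $(2d)^j$ pairs $(U,J)$ with $|U|=j$, and $\sum_{j\ge1}(2d)^{-2j}<1$. This proves the claim.

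\paragraph{Peeling.}
A round consists of two layers. For every bucket $A$, the first layer computes
\[
o_A=G(1,b(A)-1)-G(1,b(A)-2)=\one{b(A)=1}.
\]
It also computes $o_Av(A)$, by using $v(A)/s$ as the first argument of both gates and multiplying by $s$. These products are appended to a list that is carried forward along with $\kappa$. The second layer replaces $b_i$ and $v_i$ by $\relu{b_i-\sum_{A\ni i}o_A}$ and $\relu{v_i-\sum_{A\ni i}o_A}$. This deletes exactly the isolated candidates.

For large $d$, a round leaves at most a $d^{-\beta/5}$ fraction of the candidates, so none remain after $\lceil5/\beta\rceil$ rounds. The list then has length $N=\Ocal(Ds)=\Ocal(d^{1-\beta/4})$. It contains every entry of $\bx_S$ at least once, and otherwise only zeros. Any two of its entries are equal or at least $\delta$ apart.

\paragraph{Sorting.}
A group $w_1,\dots,w_q$ of such entries can be sorted by two layers of width $\Ocal(q^2)$. The first computes all $\one{w_j\le w_i}=G(1,(w_i-w_j)/\delta)$. The rank $r_i$ of $w_i$, with ties broken by index, is affine in these indicators. The second computes the $r$th output as $\sum_i(G(w_i,r_i-r)-G(w_i,r_i-r-1))$.

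Columnsort \cite{Lei} sorts $ab$ numbers whenever $a$ is even, $b\mid a$ and $a\ge2b^2$. It uses fixed permutations and four rounds, each of which sorts fixed disjoint groups of size at most $a$. After padding with zeros, it reduces sorting $N$ numbers to sorting groups of size $\Ocal(N^{2/3})$. Applying it recursively a constant number of times leaves groups of size $q\le d^{\beta/4}$, with $\Ocal(N)$ entries per round. The list is thus sorted in constant depth and width $\Ocal(Nq)=\Ocal(d)$.

\paragraph{Selection.}
Let $0=w_0\le w_1\le\dots\le w_N$ be the sorted list with a zero prepended. One layer computes $f_j=G(1,(w_j-w_{j-1})/\delta-1)=\one{w_j>w_{j-1}}$. The target is the $\kappa$th smallest distinct positive value in the list, which one more layer computes as
\[
\sum_jG\Big(w_j-w_{j-1},\ \kappa-\sum_{l\le j}f_l\Big).
\]
All weights used are at most $\mathrm{poly}(d)/\delta$. \qed

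\section{Lower bound proofs}\label{app:lower}

A network can be made deeper without changing its width or its function, so we assume that the depth is exactly the stated one.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:three}
Let $\Pi=\{\bv\in\reals^3:v_1+v_2+v_3=0\}$, $k\in[3]$ and $\eta>0$. Every ReLU network $F$ of depth $2$ and width at most $n$ satisfies
\[
\int_{\bv\in\Pi,\ \|\bv\|\le\eta}(F-\Rcal_k)^2\ge c\,\eta^4n^{-7}.
\]
\end{lemma}

\begin{proof}
By scaling, take $\eta=1$. On $\Pi$ we have $\Rcal_2(\bv)=\Rcal_k(-\bv)-\Rcal_k(\bv)$ for $k=1,3$. At the cost of doubling $n$, it thus suffices to treat $f=\Rcal_2$.

Identify $\Pi$ isometrically with $\mathbb C$, so that the six rays on which two entries tie have arguments $j\pi/3$. The function $f$ is linear between these rays. Near each ray it is a linear function plus or minus half the absolute difference of the tied entries, and the signs alternate. So its normal derivative jumps by $\pm\sqrt2(-1)^j$ across the $j$th ray.

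\emph{Test functions.} Let $a$ be the multiple of $3$ with $n<a\le n+3$, and let $N=2a+3$. With $\partial,\bar\partial$ the Wirtinger derivatives, put
\[
\Phi_{p,q}=\partial^p\bar\partial^q\,\relu{1-|z|^2}^N\qquad(p+q\le N).
\]
These functions are supported on the unit disc, and are Lipschitz for $p+q<N$. The Fourier multipliers of $\partial$ and $\bar\partial$ have equal modulus. Hence every $\Phi_{p,N-p}$ has the same $L_2$ norm as $\Phi_{N,0}$. On the disc $\Phi_{N,0}=N!(-\bar z)^N$, so this norm is $N!\sqrt{\pi/(N+1)}$. Define
\[
L_p(g)=\int g\,\Phi_{p,N-p},\qquad H(g)=\big(L_{j+l-1}(g)+L_{j+l+2}(g)\big)_{j,l\in[a]}.
\]

\emph{The network.} A neuron $g$ is constant along some direction $\omega\ne0$, and the derivative in that direction is $\omega\partial+\bar\omega\bar\partial$. Integration by parts gives $\omega L_{p+1}(g)+\bar\omega L_p(g)=0$. So $L_p(g)$ is a geometric sequence, and $H(g)$ has rank at most $1$. Since $H$ vanishes on constants, $H(F)$ has rank at most $n<a$.

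\emph{The target.} Let $J_l=\int_0^1\Phi_{l,N-2-l}(r)\,dr$. We have $\Delta=4\partial\bar\partial$ and $\Phi_{p,q}(e^{i\phi}z)=e^{i(q-p)\phi}\Phi_{p,q}(z)$. For $1\le p\le N-1$, Green's formula on the six sectors therefore gives
\[
L_p(f)=\pm\frac{\sqrt2}4\sum_{j=0}^5(-1)^je^{i(N-2p)j\pi/3}J_{p-1}=\pm\frac3{\sqrt2}\one{3\mid p}\,J_{p-1},
\]
where we used $N\equiv3\pmod 6$. Since $\partial+\bar\partial$ is the derivative along the real axis,
\[
J_l+J_{l+1}=-\Phi_{l,2a-l}(0)\qquad(0\le l\le2a).
\]
This vanishes unless $l=a$, where its modulus is $\binom Na(a!)^2\ge N!/(a+3)^3$. Now write
\[
J_{p-1}+J_{p+2}=(J_{p-1}+J_p)-(J_p+J_{p+1})+(J_{p+1}+J_{p+2}).
\]
As $3\mid a$, it follows that among $1\le p\le2a-1$ the sum $L_p(f)+L_{p+3}(f)$ is nonzero only for $p=a$. So $H(f)$ is a permutation matrix times a scalar of modulus at least $N!/(a+3)^3$.

Applying $H(f-F)$ to a unit vector in the kernel of $H(F)$ shows that its operator norm is at least $N!/(a+3)^3$. One of its entries thus has modulus at least $N!/(a+3)^4$. By Cauchy--Schwarz, each entry has modulus at most $2\|f-F\|_{L_2}N!\sqrt{\pi/(N+1)}$, with the norm taken on the disc. Hence $\|f-F\|_{L_2}^2\ge ca^{-7}$.
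\end{proof}

For nonempty $T\subseteq[r]$, the \emph{slice} of $T$ is the set of $\by\in[0,1]^r$ whose coordinates in $T$ share a common value $z$. Let $\nu_T$ be the probability measure on it under which $(z,\by_{-T})$ is uniform. The coordinate directions of this parametrization are $\sum_{i\in T}\be_i$ and the $\be_j$ with $j\notin T$. We call them the \emph{slice directions}.

The \emph{edge} of an affine function with gradient $\ba$ is the pair of indices of the two largest $|a_i|$, with ties broken arbitrarily.

\begin{lemma}\label{lem:edge}
If $T$ does not contain the edge, then $|\ba\cdot\be|\ge\|\ba\|_\infty/|T|$ for some slice direction $\be$.
\end{lemma}

\begin{proof}
Suppose that $|a_j|<\|\ba\|_\infty/|T|$ for all $j\notin T$. Then the largest entry is in $T$, so the second largest is outside $T$. Hence all entries but the largest have modulus below $\|\ba\|_\infty/|T|$, and $|\sum_{i\in T}a_i|\ge\|\ba\|_\infty/|T|$.
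\end{proof}

\subsection{Proof of Theorem~\ref{thm:floorlb}}

Fix $n$. The hypotheses imply $n\ge d\ge16$. Let $E_h(r)$ be the infimum of $\err(\Ncal,\Rcal_k)$ over all $k\in[r]$ and all networks on $[0,1]^r$ of depth $h$ and width at most $n$. Apply Lemma~\ref{lem:three} to the discs of radius $1/4$ parallel to $\Pi$ and centered at $(z,z,z)$, for $z\in[1/4,3/4]$. This gives $E_2(3)\ge cn^{-7}$. We claim that for $h\ge3$,
\begin{equation}\label{eq:step}
E_h(r)\ge n^{-Cq}E_{h-1}(q)\qquad\text{whenever }r\le n\text{ and }3\le q\le r^2/(3n).
\end{equation}

Fix a network and a rank $k$. The edges of the first-layer pre-activations form a graph on $[r]$ with at most $n$ edges. By Tur\'an's theorem it has an independent set of size at least $r^2/(2n+r)\ge q$. Let $T$ be an independent set of size $q$, and put $j=\max\{0,k-q\}$ and $\eta=1/(8n^4)$.

Under $\nu_T$, exactly $j$ coordinates of $\by_{-T}$ lie below $z$ with probability $1/(r-q+1)\ge1/n$. From this event discard two kinds of points. The first kind have $z$ within $\eta$ of $1$ or of a coordinate of $\by_{-T}$, and have measure at most $2n\eta$. The second kind have $|\ell(\by)|\le q\eta\|\nabla\ell\|_\infty$ for some nonconstant first-layer pre-activation $\ell$. By Lemma~\ref{lem:edge}, these have measure at most $n\cdot2q^2\eta$. Measure at least $1/(2n)$ remains.

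Take a remaining point, fix $\by_{-T}$, and let $\by_T$ range over $[z,z+\eta]^T$. On this cube the target is $\Rcal_{k-j}(\by_T)$. No first-layer neuron changes sign there, so the first layer merges into the second. After rescaling, the integral of the squared error over the cube is at least $\eta^{q+2}E_{h-1}(q)$. The vectors $\by_{-T}$ that admit such a $z$ have measure at least $1/(2n)$. Integrating over them proves \eqref{eq:step}.

Let $q_2=3$ and $q_{i+1}=\lceil\sqrt{3nq_i}\rceil\le2\sqrt{nq_i}$. By induction $q_i\le4n^{1-2^{2-i}}$, and by hypothesis this is at most $d$ for $i\le h$. Apply \eqref{eq:step} with $(r,q)=(d,q_{h-1})$, and then with $(q_i,q_{i-1})$ for $i=h-1,\dots,3$. We get
\[
E_h(d)\ge cn^{-7}\,n^{-C(q_2+\dots+q_{h-1})},
\]
and the sum in the exponent is at most $4hn^{1-2^{3-h}}$. \qed

\subsection{Proof of Theorem~\ref{thm:lb4}}

We use two known facts.

\begin{fact}[\cite{DF,LS}]\label{fact:iso}
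Let a convex body of diameter at most $D$ be partitioned into measurable sets $S_1,S_2,S_3$, where $S_1$ and $S_2$ are at distance at least $\rho$. Then $\vol(S_3)\ge(\rho/D)\min\{\vol(S_1),\vol(S_2)\}$.
\end{fact}

\begin{fact}[{\cite[Lemma 5.5]{LV}}]\label{fact:lc}
A log-concave density on $\reals$ with standard deviation $\sigma$ is bounded by $1/\sigma$.
\end{fact}

\subsubsection{Networks with few hyperplanes near the center}

For a network on $[0,1]^m$, call a first-layer neuron \emph{near} if its pre-activation is nonconstant and vanishes at some point of $\reals^m$ within distance $5\sqrt{\log m}$ of the center of the cube. Let $c_0=10^{-6}$.

\begin{proposition}\label{prop:local}
Let $m$ be sufficiently large and $0.45m\le k\le0.55m$. Let $\Ncal$ be a depth-$4$ network on $[0,1]^m$ of width $n\le c_0m^2$, with at most $c_0m$ near neurons. Then $\err(\Ncal,\Rcal_k)\ge m^{-94}$.
\end{proposition}

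\begin{proof}
The hyperplanes of the near neurons cut $(0,1)^m$ into at most $2^{c_0m}$ open convex cells. Call a cell \emph{large} if its volume is at least $e^{-c_0m}$. For large $m$, the large cells have total volume at least $1/2$.

A cell $P$ prescribes a sign to every first-layer neuron: its sign on $P$ if it is near, and its sign at the center otherwise. Under this activation pattern, each pre-activation in the first two layers becomes an affine function. Let $\Gamma_P$ be the graph formed by the at most $2n$ edges of these functions.

\emph{Step 1: choosing a triple in a large cell $P$.} For a triple $T\subseteq[m]$, let $f_T$ be the density of $\by_T$ when $\by$ is uniform in $P$. We define it pointwise as the volume of a section of $P$ divided by $\vol(P)$. It is log-concave by the Brunn--Minkowski inequality.

The relative entropy of the uniform measure on $P$ with respect to that on the cube is $\log(1/\vol P)\le c_0m$. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. By considering $\lfloor m/3\rfloor$ random disjoint triples, we see that the relative entropy of $f_T$ is at most $4c_0$ on average. It is therefore at most $8c_0$ for at least half of the triples. The fraction of triples containing an edge of $\Gamma_P$ is at most $6n/\binom m2<1/2$. So we can fix a triple $T=T(P)$ that contains no edge and has relative entropy at most $8c_0$.

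Pinsker's inequality gives $\int|f_T-1|\le4\sqrt{c_0}$, so $\{f_T<1/2\}$ has volume at most $8\sqrt{c_0}<1/64$ in $[0,1]^3$. The convex set $\{f_T\ge1/2\}$ thus meets each of the eight corner cubes of side $1/4$. It follows that
\begin{equation}\label{eq:half}
f_T\ge1/2\quad\text{on }[1/4,3/4]^3.
\end{equation}

\emph{Step 2: the triple ties at rank $k$.} On the slice of $T$, put
\[
\alpha=\Rcal_{k-2}(\by_{-T}),\qquad\beta=\Rcal_{k-1}(\by_{-T}),\qquad g=z-\frac{\alpha+\beta}2,\qquad\rho=m^{-7}.
\]
By Hoeffding's inequality, $\alpha,\beta\in[0.35,0.65]$ outside a set of $\nu_T$-measure at most $2e^{-m/100}\le\vol(P)/200$. By \eqref{eq:half}, the parts of $P$ with $z\in[0.25,0.3]$ and with $z\in[0.7,0.75]$ each have $\nu_T$-measure at least $\vol(P)/40$. Hence $P\cap\{g\le-\rho\}$ and $P\cap\{g\ge\rho\}$ each have $\nu_T$-measure at least $\vol(P)/50$.

In the coordinates $(z,\by_{-T})$, the intersection of $P$ with the slice is convex and has diameter at most $\sqrt m$. The function $g$ is $2$-Lipschitz, so these two sets are at distance at least $\rho$. Fact~\ref{fact:iso} gives
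\[
\nu_T(P\cap\{|g|<\rho\})\ge\frac{\rho\vol(P)}{50\sqrt m}.
\]
Sum this over the large cells, which are disjoint, and group them by the value of $T(P)$. There are at most $m^3/6$ triples. So for some $T$, the set
\[
E=\bigcup_{P\text{ large}:\ T(P)=T}P\cap\{|g|<\rho\}
\]
in the slice of $T$ has $\nu_T(E)\ge\rho m^{-4}=m^{-11}$.

\emph{Step 3: removing exceptional points.} Let $\zeta=m^{-17}$. Remove from $E$ the points at which one of the following holds.
\begin{enumerate}
\item[(i)] $\beta-\alpha\le4\rho$. Two coordinates of $\by_{-T}$ are this close with probability at most $4m^2\rho$. Given $\by_{-T}$, the event $|g|<\rho$ has probability at most $2\rho$. So we remove measure at most $8m^{-12}$.
\item[(ii)] The nonconstant pre-activation of a first-layer neuron that is not near vanishes, or has the opposite sign to its sign at the center. If its gradient is $\ba$, then its coefficients in $(z,\by_{-T})$ have squared norm at most $3\|\ba\|^2$. By Hoeffding's inequality and a union bound, we remove at most $nm^{-50/3}\le m^{-14}$.
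\item[(iii)] For some slice direction, a pre-activation $\phi$ in the first two layers is locally affine along that direction with slope $\phi'\ne0$, and $|\phi|\le\zeta|\phi'|$. On any line, $\phi$ has at most $n+1$ affine pieces, and each contributes a parameter interval of length at most $2\zeta$. So we remove at most $2n\cdot m\cdot2\zeta(n+1)\le m^{-12}$.
\end{enumerate}
The remaining set $E'$ has $\nu_T(E')\ge m^{-11}/2$.

\emph{Step 4: collapsing two layers.} Let $\by\in E'$ lie in the cell $P$. Consider the disc of points $\by+\bv$, where $\bv$ is supported on $T$, sums to zero, and has norm at most $\eta=\zeta/6$. By (i) we have $\alpha+\rho<z<\beta-\rho$. So the disc lies in the cube, and the target on it is $z+\Rcal_2(\bv_T)$.

By (ii), in a neighborhood of $\by$ each pre-activation in the first two layers equals the affine function $\ell$ that $P$ assigns to it. The edge of $\ell$ is not contained in $T$. If $\ell$ is nonconstant, then Lemma~\ref{lem:edge} and (iii) give
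\[
|\ell(\by)|>\zeta\|\nabla\ell\|_\infty/3>\sqrt3\,\eta\|\nabla\ell\|_\infty.
\]
So no such $\ell$ changes sign on the disc. Applied to the first layer, this shows that the first layer keeps its pattern on the whole disc. The second-layer pre-activations then equal their affine functions on the whole disc, so the second layer keeps its pattern too.

On the disc, $\Ncal$ is therefore a depth-$2$ network of width at most $n$. By Lemma~\ref{lem:three}, its squared error there has integral at least $c\eta^4n^{-7}$. The map $(z,\by_{-T},\bv)\mapsto\by+\bv$ is injective and has Jacobian $\sqrt3$. Integrating over $E'$ gives
\[
\err(\Ncal,\Rcal_k)\ge c\,m^{-11}m^{-68}m^{-14}\ge m^{-94}.\qedhere
\]
\end{proof}

\subsubsection{A random restriction}

Let $\Ncal$ be as in Theorem~\ref{thm:lb4}. For a large absolute constant $C_1$, chosen below, set
\[
\Lambda=5\sqrt{\log d},\qquad u=10^4\sqrt{K/d},\qquad w=C_1K\Lambda u.
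\]
We have $w\sqrt d\ge1$. Uniformly in $1\le K\le d^{1/7}$, we also have
\begin{equation}\label{eq:small}
w=o(1),\qquad K\Lambda\sqrt u=o(1),\qquad Kuw\sqrt d=o(1).
\end{equation}
Let $\psi$ take the values $5,-10,0,10,-5$ on the five consecutive fifths of $[0,1]$. Then
\[
\int_0^1\psi=\int_0^1x\psi(x)\,dx=0,\qquad\int_0^{2/5}\psi=-1,\qquad\int_0^1\psi^2=50.
\]
Draw $\tau$ uniformly from $[0,w]$, and then draw $x_1,\dots,x_d$ independently with density $1+\tau\psi$. This density has mean $1/2$ and median $1/2+\tau$. Let $I$ be the interval of length $u$ centered at $1/2+\tau$. For large $d$ it lies in $[0.45,0.55]$, where the density is $1$. So $S=\{i:x_i\in I\}$ contains each index independently with probability $u$, and $S$ is independent of $\tau$.

Put $m=|S|$. Fixing $\bx_{-S}$ and rescaling $I$ to $[0,1]$, in the inputs and in the output, turns $\Ncal$ into a \emph{restricted network} on $[0,1]^m$.

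\begin{lemma}\label{lem:near}
Each first-layer neuron is near in the restricted network with probability at most
\[
C\big(\Lambda u^{3/2}+\Lambda u^2/w+u^2w\sqrt d\big),
\]
where $C$ does not depend on $C_1$.
\end{lemma}

\begin{proof}
We may assume that the neuron has weight vector $\ba$ with $\|\ba\|=1$. Put
\[
\theta=\|\ba_{-S}\|,\qquad A=\sum_{i\in S}a_i,\qquad Z=\sum_{i\notin S}a_i(x_i-\tfrac12).
\]
The pre-activation at the center of the restricted cube is $b+A\tau+Z$, for a constant $b$. A near neuron has $|b+A\tau+Z|\le\Lambda u\|\ba_S\|$.

\emph{The density of $Z$.} Condition on $S$ and $\tau$, and suppose that $\theta>0$. For $i\notin S$, the variable $x_i-1/2$ has mean $-u\tau/(1-u)$, whose modulus is at most $d^{-1/2}$ by \eqref{eq:small}. Hence $|\E Z|\le\theta$ and $\E Z^2\le2\theta^2$.

The set $[0,1]\setminus I$ consists of six intervals of length at least $1/20$, on each of which the density is constant. Condition further on the interval containing each $x_i$. Then $Z$ is a sum of independent uniform variables. Its density $g$ is log-concave and symmetric about its mean $\mu$, with standard deviation $\sigma\in[\theta/70,\theta]$. Fact~\ref{fact:lc} gives $g\le1/\sigma$, and unimodality gives $\sigma^2\ge\frac23|z-\mu|^3g(z)$. Together these imply $(z-\mu)^2g(z)\le\frac32\sigma$, and hence
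\[
(\theta^2+z^2)g(z)\le(\theta^2+2\mu^2)/\sigma+3\sigma.
\]
Average over the choice of intervals, using $\E\mu^2\le\E Z^2\le2\theta^2$. Given $S$ and $\tau$, the density of $Z$ is thus at most $C\theta/(\theta^2+z^2)$.

This bound does not depend on $\tau$, is at most $C/\theta$, and has integral at most $C$. Integrating first over $z$, or first over $\tau$, we obtain
\begin{equation}\label{eq:near}
\Pr[\text{near}\mid S]\le\frac{C\Lambda u\|\ba_S\|}{\max\{\theta,|A|w\}}.
\end{equation}
If $\theta=0$ and $A\neq0$, then $Z=0$ and \eqref{eq:near} follows from the randomness of $\tau$ alone.

\emph{Averaging over $S$.} There are three cases. The sets with $\|\ba_S\|^2\le1/2$ have $\theta^2\ge1/2$. By \eqref{eq:near} they contribute at most $C\Lambda u\,\E\|\ba_S\|\le C\Lambda u^{3/2}$.

The event $\|\ba_S\|^2>1/2$ has probability at most $2u$ by Markov's inequality. The part of it on which $\max\{\theta,|A|w\}\ge w/2$ therefore contributes at most $C\Lambda u^2/w$.

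It remains to bound the probability that $\theta<w/2$ and $|A|<1/2$. Suppose first that $[d]$ splits into two parts, on each of which $\ba$ has norm at least $w$. Then $S$ must capture three quarters of the squared norm of each part. By Markov's inequality and independence, this has probability at most $(4u/3)^2\le2u^2w\sqrt d$.

Suppose now that there is no such split. If all $|a_i|$ were below $w$, adding coordinates one at a time would give a part of squared norm in $[w^2,2w^2]$, and hence a split. So some $|a_i|\ge w$, and the other coordinates together have norm below $w$. In particular $|a_i|\ge3/4$. The event then requires both $i\in S$ and $\sum_{j\in S\setminus\{i\}}|a_j|\ge1/4$. This sum is independent of whether $i\in S$, and has expectation at most $uw\sqrt d$. So the probability is at most $4u^2w\sqrt d$.
\end{proof}

\subsubsection{Completing the proof}

Let $k=\lceil d/2\rceil-\#\{i:x_i<\min I\}$. We claim that the following hold simultaneously with probability at least $1/2$.
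\begin{enumerate}
\item[(1)] $|m-du|\le0.01du$ and $|k-du/2|\le0.01du$.
\item[(2)] The restricted network has at most $c_0du/2$ near neurons.
\item[(3)] $\prod_i(1+\tau\psi(x_i))\le10\exp(50dw^2)$.
\end{enumerate}
For (1), the numbers of entries in $I$ and below $I$ are binomial, with success probabilities $u$ and $(1-u)/2$. Since $du\ge10^4\sqrt d$, Chebyshev's inequality bounds the failure probability by $1/10$. For (2), Lemma~\ref{lem:near} and \eqref{eq:small} bound the expected number of near neurons by $(C/C_1+o(1))du$. We choose $C_1$ so that this is at most $c_0du/20$. For (3), the product has expectation $(1+50\tau^2)^d$ given $\tau$. By Markov's inequality, (2) and (3) each fail with probability at most $1/10$. This proves the claim.

Fix a value of $\tau$ for which (1)--(3) hold with conditional probability at least $1/2$. The product in (3) is the density of $\bx$. So under the \emph{uniform} distribution, (1)--(3) hold with probability at least $\exp(-50dw^2)/20$. Since $\psi$ vanishes on $I$, this event depends only on $S$ and $\bx_{-S}$.

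Condition on any $S$ and $\bx_{-S}$ in the event. Then $\bx_S$ is uniform in $I^S$. By (1) we have $0.45m\le k\le0.55m$ and $\med(\bx)=\Rcal_k(\bx_S)$. The width is at most $Kd=10^{-8}(du)^2\le c_0m^2$, and by (2) there are at most $c_0m$ near neurons. Proposition~\ref{prop:local} shows that the conditional mean squared error is at least $u^2m^{-94}\ge d^{-95}$. Finally, $dw^2=\Ocal(K^3\log d)$, so
\[
\err(\Ncal,\med)\ge\frac{d^{-95}}{20}\exp(-50dw^2)\ge d^{-CK^3}.
\]
This completes the proof of Theorem~\ref{thm:lb4}. \qed

\end{document}
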